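# WHEN UNI-MODE UNIQUENESS FORCES FULL UNIQUENESS OF CANDECOMP/PARAFAC WITH NONCOLLINEAR LOADINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when uniqueness of the first loading matrix $A$ of a three-way CANDECOMP/PARAFAC (CP) model with $R$ components forces uniqueness of the whole model, with no assumption on the other two modes. This implication holds if the k-rank of $A$ is at least $\max(2,R-2)$, and for every $R\ge6$ it can fail at k-rank $R-3$. For a generic $I\times R$ matrix $A$ and large $I$, the threshold is $R=I+\sqrt{2I}+O(1)$. Below it the implication holds. Above it we construct arrays with exactly two decompositions, both having $A$ as first loading matrix. The results are valid over the real and complex numbers.

**Key words.** uni-mode uniqueness, partial uniqueness, CANDECOMP/PARAFAC, k-rank, spaces of matrices of bounded rank

**AMS subject classifications.** 15A69, 62H25

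## 1. Introduction

The decomposition of an array into rank-one terms goes back to Hitchcock [9]. It entered data analysis through Carroll and Chang [2] and Harshman [8], and is now known as CANDECOMP/PARAFAC (CP). Over $\mathbb F=\mathbb R$ or $\mathbb C$, it reads

$$\mathcal X=[A,B,C]=\sum_{j=1}^R a_j\circ b_j\circ c_j, \tag{1.1}$$

where $a_j,b_j,c_j$ are the columns of the *loading matrices* $A,B,C$. Unless stated otherwise, a decomposition has $R$ terms, some of which may vanish. We identify decompositions that have the same terms up to order. Kruskal [11] showed that (1.1) is unique if

$$k_A+k_B+k_C\ge 2R+2, \tag{1.2}$$

where the *k-rank* $k_A$ is the largest $k$ such that any $k$ columns of $A$ are independent.

We say that $A$ is *unique* if it has no zero column and every decomposition of $\mathcal X$ has first loading matrix $A$, up to permutation and nonzero scaling of the columns. Guo, Miron, Brie, and Stegeman [7] call this *uni-mode uniqueness*. They show that it holds if $A$ has no zero column and (1.2) is satisfied with $\operatorname{rank}(A)$ in place of $k_A$. They also prove a partial uniqueness theorem [7, Theorem 3.1]. If $A$ is unique and its columns are split into blocks whose spans form a direct sum, then the sum of the terms in each block is unique. Inside a block, uniqueness must be checked separately.

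Collinear columns of $A$ are a familiar cause of nonuniqueness inside a block [7, 16]. In this paper we ask what happens when there are none. Call $A$ *decisive* if, for all $B$ and $C$ with any numbers of rows, uniqueness of $A$ in $[A,B,C]$ implies uniqueness of the decomposition. For a decisive block, the separate check is unnecessary. We find the exact k-rank that guarantees decisiveness. For large generic matrices, we locate the threshold up to an additive constant. Here *generic* means that the entries are algebraically independent over $\mathbb Q$, which holds for almost every matrix.

Section 2 gives the sufficient conditions and section 3 the matching constructions. Section 4 contains two examples, section 5 discusses earlier results, and section 6 concludes. The proofs are in the appendices.

## 2. Conditions under which one mode determines the others

A matrix of full column rank is clearly decisive. Our first condition allows up to two linear dependencies.

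**THEOREM 2.1.** *If $k_A\ge\max(2,R-2)$, then $A$ is decisive.*

*Proof.* See Appendix A. ∎

A generic matrix may have many more.

**THEOREM 2.2.** *A generic $I\times R$ matrix is decisive if*

$$R\le I+\sqrt{2I}-6. \tag{2.1}$$

*Proof.* See Appendix B. ∎

Both theorems can be applied to each block in [7, Theorem 3.1].

## 3. Partial uniqueness without collinear loadings

Suppose that $A$ is unique and $k_A\ge2$. The terms of every decomposition are then labeled by the columns of $A$. By a *partial sum* we mean the sum of the terms over a fixed nonempty proper set of labels.

**THEOREM 3.1.** *Let $R\ge6$, and let $A$ be an $(R-3)\times R$ Vandermonde matrix with distinct nodes, so that $k_A=R-3$. There are $B,C$ with $k_B=k_C=2$ such that $A$ is unique in $[A,B,C]$, there are infinitely many decompositions, and no partial sum is unique.*

*Proof.* See Appendix C. ∎

Our main result is the counterpart of Theorem 2.2.

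**THEOREM 3.2.** *There is a constant $I_0$ with the following property. Let $A$ be a generic $I\times R$ matrix with $I\ge I_0$ and*

$$R\ge I+\sqrt{2I}+1001. \tag{3.1}$$

*Then there are $B,C$ such that $[A,B,C]$ has exactly two decompositions, and both have first loading matrix $A$.*

*For the least integer $R$ satisfying (3.1), one can also arrange that the two decompositions are $[A,B,C]$ and $[A,C,B]$, that $k_B=k_C=R-I+1$, and that no partial sum is unique.*

*Proof.* See Appendix D. ∎

The construction for the least $R$ is short. Put $m=R-I$, and let the rows of $G=[g_1\dots g_R]$ be a basis of $\ker A$ (a Gale transform of $A$). Thus

$$\sum_j a_jg_j^T=0. \tag{3.2}$$

Write $\mathbb F^{m+1}=\mathbb F^m\oplus\mathbb Fe$. Choose scalars $x_j,y_j$ with $\tau_j=x_j-y_j\ne0$, and set

$$b_1=e,\quad c_1=g_1,\qquad b_2=g_2,\quad c_2=-e,\qquad b_j=g_j+x_je,\quad c_j=\frac{g_j+y_je}{\tau_j}\quad(j\ge3). \tag{3.3}$$

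For every $j$ we have $b_jc_j^T-c_jb_j^T=eg_j^T-g_je^T$. Hence (3.2) gives $[A,B,C]=[A,C,B]$. The work lies in proving that there is no third decomposition.

## 4. Examples

**Example 1.** The smallest case of Theorem 3.1 is a $3\times5\times5$ array of rank 6. Take

$$A=\begin{bmatrix}1&1&1&1&1&1\\0&1&2&3&4&5\\0&1&4&9&16&25\end{bmatrix},$$

$$B_\lambda=\begin{bmatrix}1&1&1&-10\lambda&5\lambda&-\lambda\\0&1&2&-30\lambda&20\lambda&-5\lambda\\0&0&0&1&0&0\\0&0&0&0&1&0\\0&0&0&0&0&1\end{bmatrix},\qquad 
C_\lambda=\begin{bmatrix}\lambda&-5\lambda&10\lambda&1&1&1\\0&-5\lambda&20\lambda&3&4&5\\1&0&0&0&0&0\\0&1&0&0&0&0\\0&0&1&0&0&0\end{bmatrix}.$$

The array $[A,B_\lambda,C_\lambda]$ does not depend on $\lambda$. The matrix $A$ is unique and no mode has collinear loadings, yet all six terms move with $\lambda$.

**Example 2.** In [7, Example 2], the matrix $A$ is unique and has six columns, with the single relation $a_6=a_3+a_4$. Its only nontrivial block has three columns and k-rank 2. Theorem 2.1 therefore explains the full uniqueness observed there without further inspection of $B$ and $C$.

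## 5. Comparison to earlier uniqueness results

Domanov and De Lathauwer [4] relaxed the uni-mode conditions of [7], and Lovitz and Petrov [15] generalized (1.2). The result closest to ours is [5, Proposition 1.20]. It says that two decompositions sharing $A$ coincide if

$$k_A+\max\{\min(k_B,k_C-1),\ \min(k_B-1,k_C)\}\ge R+1. \tag{5.1}$$

Theorems 2.1 and 2.2 need no hypothesis on $B$ or $C$, because they use the fact that *every* decomposition shares $A$. For the least $R$ in Theorem 3.2, the left side of (5.1) equals $R$. So the bound in (5.1) cannot be lowered even when $A$ is generic and known to be unique.

The matrices $A$ in section 3 admit no nontrivial direct-sum partition. The statements on partial sums show that, for those arrays, the partition in [7, Theorem 3.1] cannot be refined at all.

Arrays with finitely many decompositions were studied by ten Berge [17]. In our examples, one entire loading matrix is in addition common to all solutions. The array (3.3) also has symmetric slices but no minimal decomposition with $B=C$. For the analogous phenomenon for fully symmetric tensors, see Lovitz [14] and the earlier work of Shitov.

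Several of our tools are borrowed. Lemma A.1 adapts the necessary condition of Jiang and Sidiropoulos [10]. Appendix C uses a Vandermonde relation, as does Derksen's proof that (1.2) is sharp [3]. Projecting along loading vectors is the classical substitution method, and differentiating a decomposition is the idea behind Terracini's lemma (see [12]).

## 6. Conclusions

Uniqueness of $A$ settles the other two modes when $k_A\ge\max(2,R-2)$, and $R-2$ cannot be lowered for any $R\ge6$. For generic $A$ and large $I$, the number of linear dependencies that can be tolerated is $\sqrt{2I}+O(1)$. We have not optimized $I_0$ or the constants in (2.1) and (3.1), and the exact integer threshold remains open.

## Appendix A. Proof of Theorem 2.1

If $A$ is unique, then $\mathcal X$ has rank $R$, since a shorter decomposition could be padded with a zero first factor. Hence each of the families $(a_jb_j^T)$, $(a_jc_j^T)$, $(b_jc_j^T)$ is independent. Uniqueness of the first loading matrix also passes to the sum of any subset of the terms.

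**LEMMA A.1.** *Let $A$ be unique with $k_A\ge2$.*

(a) *A combination of the $a_jb_j^T$, or of the $a_jc_j^T$, with at least two nonzero coefficients has rank at least 2. In particular, $k_B,k_C\ge2$.*

(b) *Up to scale, the span of the $b_jc_j^T$ contains finitely many rank-one matrices.*

(c) *If $t$ of the $b_jc_j^T$ have their columns in a common $p$-dimensional space and their rows in a common plane, or vice versa, then $t\le p$.*

*Proof.* (a) Suppose that $\sum d_ja_jb_j^T=a\beta^T$, scaled so that $d_i=1$. Then
$$\mathcal X=a\circ\beta\circ c_i+\sum_{j\ne i}a_j\circ b_j\circ(c_j-d_jc_i).$$
So $a$ is a nonzero multiple of $a_i$. This cannot hold for two indices $i$.

(b) If $\sum d_jb_jc_j^T=\beta\gamma^T$ with $d_i=1$, then
$$\mathcal X=a_i\circ\beta\circ\gamma+\sum_{j\ne i}(a_j-d_ja_i)\circ b_j\circ c_j.$$
Each $a_j-d_ja_i$ must be collinear with a column of $A$. This leaves finitely many values of $d_j$.

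(c) A space of $p\times2$ matrices of dimension greater than $p$ contains a nonzero matrix annihilating any prescribed vector of $\mathbb F^2$. This contradicts (b). ∎

Now let $A$ be unique with $k_A\ge2$, and suppose that $[A,\bar B,\bar C]$ is a second decomposition. Put
$$M_j=b_jc_j^T-\bar b_j\bar c_j^T,$$
and discard the terms with $M_j=0$. Let $s$ terms remain, and let the remaining matrix $A$ have nullity $n$. Since $\sum a_j\circ M_j=0$, we have $n\ge1$ and $s\ge k_A+n$, where $k_A$ is the original k-rank. If the rows of $G=[g_1\dots g_s]$ are a basis of the kernel, then

$$M_j=M(g_j) \tag{A.1}$$

for a matrix $M(g)$ depending linearly on $g\in\mathbb F^n$.

If $M_j$ has rank 2, its column space contains $b_j$ and its row space contains $c_j$. If it has rank 1, then $b_j$ spans its column space or $c_j$ spans its row space. Let $t_1$ be the number of $M_j$ of rank 1.

**LEMMA A.2.** *Some $2\times2$ minor of $M(g)$ is not identically zero.*

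*Proof.* Otherwise, up to transposition, $M(g)=\beta(Wg)^T$ for some vector $\beta$ and matrix $W$. At most one $b_j$ is collinear with $\beta$. For all other $j$, the vector $Wg_j$ is a nonzero multiple of $c_j$. Since $s\ge3$, the relation $\sum a_j(Wg_j)^T=0$ contradicts Lemma A.1(a). ∎

*Proof of Theorem 2.1.* Here $n\le2$. If $n=1$, all $M_j$ are multiples of one matrix of rank 2. Lemma A.1(c) gives $s\le2$, a contradiction.

If $n=2$, then $s=R\ge4$ and $k_A=\operatorname{rank}(A)=s-2$, so the $g_j$ are pairwise independent. The $3\times3$ minors of $M$ are binary cubics with at least four zeros, and hence vanish identically. Lemma A.2 gives $t_1\le2$.

Let $p$ and $q$ be the dimensions spanned by all columns and by all rows of the $M(g)$. We claim that $s=4$. If $q=2$, then $p\le4-t_1$, since any two of the $M_j$ span the pencil. Also $s-t_1\le p$ by Lemma A.1(c), so $s\le4$. The case $p=2$ is symmetric.

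If $p,q\ge3$, Kronecker's canonical form shows that the pencil is equivalent, after deleting zero rows and columns, to
$$\begin{bmatrix}0&x&y\\-x&0&0\\-y&0&0\end{bmatrix}.$$
In these bases, $b_jc_j^T$ and $\bar b_j\bar c_j^T$ are distinct $3\times3$ rank-one matrices defining the same quadratic form. Hence $\bar b_j\bar c_j^T=c_jb_j^T$, and the first-mode slices of $\mathcal X$ are symmetric. The symmetric $3\times3$ matrices have a basis of six rank-one matrices, so $s\le6$.

The slices thus span at most four dimensions. They are orthogonal to a symmetric $Q$ of rank at least 2, which over $\mathbb R$ can be chosen traceless and hence indefinite. The matrices $vv^T$ with $v^TQv=0$ are infinite in number up to scale, and they span the five-dimensional space $Q^\perp$. So $s\le5$, and $s=5$ would give a decomposition violating Lemma A.1(b). This proves the claim.

Now $s=4$ and $\operatorname{rank}(A)=2$. If $B$ had rank at most 3, the argument for Lemma A.1(c) would give infinitely many rank-one matrices in the span of the $a_jb_j^T$, contrary to part (a). So $k_B=4$, and likewise $k_C=4$. Then (1.2) holds, a contradiction. ∎

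## Appendix B. Proof of Theorem 2.2

If $A=[A_1\ A_2]$ is generic with $A_1$ square, its Gale transform can be chosen generic. Take $G=\Gamma\,[-(A_1^{-1}A_2)^T\ \ \mathrm{Id}]$, with the entries of $\Gamma$ algebraically independent over those of $A$. We always make this choice.

**LEMMA B.1.** *A nonzero polynomial whose coefficients lie in a field generated by $q$ numbers vanishes on at most $q$ columns of a generic matrix.*

*Proof.* If it vanishes on $t$ columns of length $n$, counting transcendence degrees gives $tn\le q+t(n-1)$. ∎

**LEMMA B.2** (Atkinson [1]; Eisenbud and Harris [6]). *A linear space of complex matrices of rank at most 2 has one of the following forms:*

(i) *All columns, or all rows, lie in a fixed plane.*

(ii) *Every matrix has the form $u\gamma^T+\beta w^T$, with $\beta,\gamma$ fixed.*

(iii) *Up to equivalence and zero rows and columns, it consists of skew-symmetric $3\times3$ matrices.*

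*Proof of Theorem 2.2.* We may assume $R>I$. If $A$ is not decisive, we obtain (A.1) with $G$ generic, $s=I+n$, and $1\le n\le R-I$. By (2.1), $I\ge(n+6)^2/2$, so

$$s\ge n^2/2+7n+18\ge13n. \tag{B.1}$$

A $3\times3$ minor of $M$ is defined by $9n$ numbers and vanishes at all the $g_j$. By Lemma B.1 it vanishes identically, so Lemma B.2 applies. Similarly, Lemmas A.2 and B.1 give $t_1\le4n$.

Consider the $s-t_1$ independent matrices $b_jc_j^T$ for which $M_j$ has rank 2. In case (i) they lie in a block of size at most $2n\times2$ or $2\times2n$. In case (iii) they lie in a $3\times3$ block.

In case (ii), write $M(g)=Ug\gamma^T+\beta(Wg)^T$. Then $b_j\in\operatorname{span}(Ug_j,\beta)$ and $c_j\in\operatorname{span}(Wg_j,\gamma)$. So these $b_jc_j^T$ lie in the span of all matrices $Ugg^TW^T$, $Ug\gamma^T$, $\beta(Wg)^T$, and $\beta\gamma^T$. Altogether,
$$s\le4n+\max\{4n,\ 9,\ n(n+1)/2+2n+1\},$$
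which contradicts (B.1). ∎

## Appendix C. Proof of Theorem 3.1

Let $a_j=(1,t_j,\dots,t_j^{R-4})^T$, $p_j=(1,t_j)^T$, and $\omega_j=\prod_{i\ne j}(t_j-t_i)^{-1}$. Since $\sum_j\omega_jt_j^d=0$ for $0\le d\le R-2$,

$$\sum_j\omega_j\,a_j\circ p_j\circ p_j=0. \tag{C.1}$$

No nonempty proper subsum vanishes, because any $R-1$ of the vectors $(1,t_j,\dots,t_j^{R-2})$ are independent.

Split the indices into sets $P,Q$ of size at least 3. Let the second and third modes be $\mathbb F^2\oplus\mathbb F^Q$ and $\mathbb F^2\oplus\mathbb F^P$, and let $f_j$ denote the unit vectors of $\mathbb F^P$ and $\mathbb F^Q$. Put
$$(b_j,c_j)=\begin{cases}(p_j,\ f_j+\lambda\omega_jp_j),&j\in P,\\ (f_j+\lambda\omega_jp_j,\ p_j),&j\in Q.\end{cases}$$
Then $k_B=k_C=2$. By (C.1), $\mathcal X$ does not depend on $\lambda$, whereas every partial sum does.

Let $[\bar A,\bar B,\bar C]$ be any decomposition of $\mathcal X$. The $\mathbb F^P$-components of the $\bar c_l$ span $\mathbb F^P$. Choose a set $L$ of $|P|$ terms for which they form a basis. Project the third mode onto $\mathbb F^2$ along $\operatorname{span}\{\bar c_l:l\in L\}$, and the second mode onto $\mathbb F^Q$ along $\mathbb F^2$.

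The terms in $L$ vanish, and $\mathcal X$ becomes $\sum_{j\in Q}a_j\circ f_j\circ p_j$, which satisfies (1.2). Hence the $|Q|$ terms outside $L$ have first factors $a_j$, $j\in Q$, up to scale. Moreover, the $\mathbb F^Q$-components of their second factors form a basis.

We can therefore repeat the argument with the two modes exchanged and with the complement of $L$ in place of $L$. It shows that the terms in $L$ have first factors $a_j$, $j\in P$. Thus $A$ is unique. ∎

## Appendix D. Proof of Theorem 3.2

Until section D.5, let $m=\lceil\sqrt{2I}\rceil+1001$ and $R=I+m$, with $I$ sufficiently large. We use (3.3) with $G$ generic, and put
$$u_1=\sum_{j\ge3}x_ja_j,\qquad u_2=\sum_{j\ge3}y_ja_j.$$
Choose $x_j,y_j\in\mathbb F$ so that all $\tau_j\ne0$, the matrix $[A\ u_1\ u_2]$ has k-rank $I$, and $k_B=k_C=m+1$. Each requirement excludes only a proper algebraic set.

Both known decompositions are defined over $\mathbb F$, so it suffices to classify the decompositions over $\mathbb C$. We show that all but boundedly many terms of any decomposition are shifts of the original terms, and then we determine the shifts.

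### D.1. Consequences of genericity

For $j\ge3$ let $P_j=g_jg_j^T$. Let $V$ be their span in the space $\mathrm{Sym}$ of symmetric $m\times m$ matrices. Since $2I\le(m-1001)^2$, for large $I$ we have

$$I\ge m^2/3,\qquad \operatorname{codim}V\ge m(m+1)/2-R\ge1000m. \tag{D.1}$$

The *support* of $\sum v_jP_j$ is $\{j:v_j\ne0\}$. For a subspace $H\subseteq\mathbb C^m$, put $\widehat H=H\otimes\mathbb C^m+\mathbb C^m\otimes H$. The matrices in $\widehat H$ have rank at most $2\dim H$.

We use derivations $\partial:\mathbb C\to\mathbb C$, that is, additive maps obeying the product rule, applied entrywise. They form a complex vector space, and their values on algebraically independent numbers can be prescribed freely [13, Chapter VIII]. Write
$$\partial g=(\partial g_j)_{j\ge3}\in\Omega:=(\mathbb C^m)^{R-2}.$$
Annihilating one number is one linear condition on $\partial$. This gives the following principle.

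> $(*)$ As $\partial$ ranges over the derivations annihilating $q$ given numbers, $\partial g$ ranges over a subspace of $\Omega$ of codimension at most $q$.

For a coefficient vector $v$, define $\varphi_v:\Omega\to\mathrm{Sym}$ by $\varphi_v(h)=\sum v_j(h_jg_j^T+g_jh_j^T)$. Then

$$\partial\Big(\sum v_jP_j\Big)=\varphi_v(\partial g)+\sum(\partial v_j)P_j. \tag{D.2}$$

**LEMMA D.1.**

(a) *If $\sum v_jP_j$ has rank $\rho<1000$, its support has size $\rho$. In particular, the $P_j$ are independent, and $\dim(V\cap\widehat H)\le2\dim H$ whenever $\dim H<500$.*

(b) *Let $Q_1,\dots,Q_k$ be $m\times m$ matrices, with $k\le m/12$. At most $4km$ of the $g_j$ lie in the kernel of some combination of the $Q_i$ of rank at least $m/3$.*

(c) *Let $\Pi$ be an $m\times m$ matrix of rank at least $2m/3$. If $\sum_jd_ja_j(\Pi g_j)^T=0$, then $d_j$ is the same for all $j$ with $\Pi g_j\ne0$.*

*Proof.* (a) Write the matrix as $YY^T$ with $Y$ of size $m\times\rho$. If $\partial Y=0$, then $\varphi_v(\partial g)\in V$ by (D.2). If the support had size at least $m$, then $\varphi_v$ would be onto, and $(*)$ would give $\operatorname{codim}V\le\rho m$, contrary to (D.1). For a smaller support the $g_j$ involved are independent, so the rank equals the size of the support. The last assertion follows by considering an element of $V\cap\widehat H$ with largest support.

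(b) Suppose there are $t$ such vectors. Count the entries of the $Q_i$, the coefficients of the combinations, and coordinates in the kernels. This gives $tm\le km^2+tk+2tm/3$, so $t\le4km$.

(c) Every row of $[d_1\Pi g_1\ \dots\ d_R\Pi g_R]$ lies in $\ker A$, which is the row space of $G$. So there is a matrix $L$ with $(L-d_j\Pi)g_j=0$ for all $j$. At most one scalar $d$ has $\operatorname{rank}(L-d\Pi)<m/3$. By (b), such a $d$ exists and $d_j=d$ for all but $8m$ indices. The corresponding $g_j$ span $\mathbb C^m$, so $L=d\Pi$. ∎

### D.2. Reduction to a subspace of bounded dimension

Fix any decomposition $[\bar A,\bar B,\bar C]$ of $\mathcal X$. We *truncate* a vector by deleting its $e$-coordinate. Let $z_l$ be the $m\times m$ matrix obtained from $\bar b_l\bar c_l^T$ by truncating both factors, and let $Z$ be the span of the $z_l$. Then

$$\sum_{j\ge3}\tau_j^{-1}a_j\circ P_j=\sum_{l=1}^R\bar a_l\circ z_l. \tag{D.3}$$

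The slices of this array span an $I$-dimensional subspace of $V\cap Z$. Hence

$$\dim\,(V+Z)/V\le m. \tag{D.4}$$

**LEMMA D.2.** *There is a subspace $H_0\subseteq\mathbb C^m$ with $\dim H_0\le56$ and $Z\subseteq V+\widehat{H_0}$.*

*Proof. Step 1: supports of size at most $m^2/60$.* Write $V+Z=V\oplus E_0$, where $E_0$ has a basis consisting of at most $m$ of the $z_l$. Let $w_l$ be the $V$-component of $z_l$, and put $k=\lfloor m/250\rfloor$.

Take any $k$ of the $w_l$, with coefficient vectors $v^1,\dots,v^k$. These matrices and the basis of $E_0$ are polynomials in at most $2m^2+3km\le3m^2$ numbers. These numbers are the entries of the factors of the $z_l$ involved and the coordinates of their $E_0$-components. By $(*)$ and (D.2), the map
$$(\varphi_{v^1},\dots,\varphi_{v^k}):\Omega\to(\mathrm{Sym}/V)^k$$
has rank at most $3m^2<1000km$, so it is not onto.

By duality, there are symmetric matrices $Q_1,\dots,Q_k$, not all zero, such that for all $j\ge3$,
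$$g_j^TQ_ig_j=0\quad(1\le i\le k),\qquad \Big(\sum_iv^i_jQ_i\Big)g_j=0.$$
A quadratic form of rank $\rho$ is defined by $\rho m$ numbers. By Lemma B.1, every nonzero combination of the $Q_i$ therefore has rank at least $(R-2)/m\ge m/3$. By Lemma D.1(b), $\sum_iv^i_jQ_i=0$ for all but $4km\le m^2/60$ indices $j$. Consider a matrix position at which some $Q_i$ is nonzero. It gives a nontrivial combination of the $v^i$ with support of size at most $m^2/60$.

Now take a maximal family of the $w_l$ admitting no such combination. It has fewer than $k$ members. Add them to $E_0$ to obtain a space $E\subseteq V+Z$. Then $\dim E\le2m$, and $E$ has a basis defined by at most $3m^2$ numbers. By maximality, each $z=z_l$ has a representation

$$z\in E+\sum_{j\in S}v_jP_j,\qquad v_j\ne0,\qquad |S|\le m^2/60. \tag{D.5}$$

Fix one such representation for each $l$.

*Step 2: at most three indices outside a fixed set.* Let $\mathcal D$ be the space of derivations annihilating the numbers that define $E$. For $J\subseteq\{3,\dots,R\}$, let $\delta(J)$ be the codimension of $\{(\partial g_j)_{j\in J}:\partial\in\mathcal D\}$ in $(\mathbb C^m)^J$. By $(*)$, $\delta(J)\le3m^2$.

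Choose $J_0$ maximizing $\delta(J)-12|J|$. Then $|J_0|\le m^2/4$. Let $\mathcal D_0$ consist of those $\partial\in\mathcal D$ that annihilate $g_j$ for all $j\in J_0$. For $N$ disjoint from $J_0$,

$$\operatorname{codim}\{(\partial g_j)_{j\in N}:\partial\in\mathcal D_0\}=\delta(J_0\cup N)-\delta(J_0)\le12|N|. \tag{D.6}$$

In (D.5), write $z=bc^T$, $N=S\setminus J_0$, and $s=|N|$. We claim that $s\le3$. For $\partial\in\mathcal D_0$ we have $\partial E\subseteq E$, and so

$$D(\partial):=(\partial b)c^T+b(\partial c)^T-\varphi_v(\partial g)\ \in\ E+\operatorname{span}\{P_j:j\in S\}. \tag{D.7}$$

Only indices in $N$ contribute to $\varphi_v(\partial g)$.

Choose $N_1\subseteq N$ of size $t\le m$. Let $\Lambda$ be the space of matrices $\varphi_v(\partial g)$, where $\partial\in\mathcal D_0$ and $\partial g_j=0$ for $j\in N\setminus N_1$. The image of $(\mathbb C^m)^{N_1}$ under $\varphi_v$ has dimension $tm-\binom t2$. Thus (D.6) and (D.7) give

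$$tm-\binom t2-12s\ \le\ \dim\Lambda\ \le\ 4m+m^2/60. \tag{D.8}$$

If $s\ge m$, the choice $t=m$ makes the left side at least $m^2/2-m^2/5$, which is impossible. So $s<m$, and the choice $t=s$ gives $s\le m/25$.

If $s\ge4$, the choice $t=4$ now gives $\dim\Lambda\ge7m/2-6$. However, $\dim(\Lambda\cap V)\le8$ by Lemma D.1(a). Also, $\Lambda$ has dimension at most $3m$ modulo $V$, by (D.4) and (D.7). This contradiction proves the claim.

*Step 3: construction of $H_0$.* Suppose first that some $z_l=bc^T$ has $N\ne\emptyset$ and is not a multiple of any $P_j$. Then one of $b,c$ is not collinear with some $g_j$, $j\in N$. The two cases are symmetric, so assume it is $c$. Choose $f$ with $c^Tf=0$ and $g_j^Tf\ne0$ for this $j$.

Let $H$ be spanned by $b$, $c$, and the $g_j$ with $j\in N$, so that $\dim H\le5$. The matrices $D(\partial)$ lie in $\widehat H\cap(V+Z)$, and
$$D(\partial)f\equiv-\sum_{j\in N}v_j(g_j^Tf)\,\partial g_j\pmod H.$$
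By (D.6), they span at least $m-36-5$ dimensions. Since $\dim(V\cap\widehat H)\le10$, they span at least $m-51$ dimensions modulo $V$. By (D.4), at most 51 of the $z_l$ span $Z$ modulo $V+\widehat H$. Adding their left factors to $H$ gives $H_0$.

Otherwise, every $z_l$ is a multiple of some $P_j$ or lies in $E+\operatorname{span}\{P_j:j\in J_0\}$. Let $J_1=\{j\ge3:P_j\notin Z\}$. Then
$$I\le\dim Z\le R-|J_1|+2m+m^2/4,$$
so $|J_1|\le3m+m^2/4\le I$. The $a_j$ with $j\in J_1$ are therefore independent. Reducing (D.3) modulo $Z$ now forces $J_1=\emptyset$. Hence $V\subseteq Z$ and $\dim Z/V\le2$, and the left factors of at most two of the $z_l$ span a suitable $H_0$. ∎

### D.3. Matching the terms

**LEMMA D.3.** *There are $\beta,\gamma\in\mathbb C^{m+1}$ and $J\subseteq\{3,\dots,R\}$ with $|J|\le1200$ such that $[\bar A,\bar B,\bar C]$ contains the term $a_j\circ(b_j+\tau_j\beta)\circ(c_j+\gamma)$ for every $j\ge3$ outside $J$.*

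*Proof.* For sets $J\subseteq\{3,\dots,R\}$ with $|J|\le m$, put
$$\nu(J)=\dim\big(H_0\cap\operatorname{span}\{g_j:j\in J\}\big).$$
Choose $J_2$ maximizing $\nu(J)-|J|/4$, so that $|J_2|\le224$. Let $H_1=H_0+\operatorname{span}\{g_j:j\in J_2\}$, which has dimension at most 280, and let $\pi$ be the quotient map by $H_1$.

Suppose that $w\in V$ has support $N$ disjoint from $J_2$ and that $\pi w\pi^T$ has rank at most 1. Then $\operatorname{rank}w\le561$, so $|N|\le561$ by Lemma D.1(a). The vectors $\pi g_j$, $j\in N$, have nullity $\nu(J_2\cup N)-\nu(J_2)\le|N|/4$. Sylvester's inequality gives
$$\operatorname{rank}(\pi w\pi^T)\ge|N|-2\lfloor|N|/4\rfloor\ge\min(|N|,2).$$
Hence the matrices $\pi P_j\pi^T$, $j\notin J_2$, are independent, and their multiples are the only rank-one matrices in their span.

By Lemma D.2, each $\pi z_l\pi^T$ is therefore either zero or a nonzero multiple of exactly one $\pi P_j\pi^T$. In the second case we say that term $l$ is *attached* to $j$. Applying $\pi$ to both matrix modes of (D.3) shows that every $j\ge3$ outside $J_2$ has an attached term.

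There are at least $R-226$ such indices and only $R$ terms. So at least $R-452$ indices have exactly one attached term; call these indices *simple*. By the projected identity (D.3), the term attached to a simple $j$ can be written as
$$a_j\circ\tilde b_j\circ\tilde c_j,\qquad \tilde b_j\equiv b_j,\quad \tilde c_j\equiv c_j\pmod{H_1+\mathbb Ce}.$$

Let $H$ be spanned by $H_1$, $g_1$, $g_2$, and the truncated second and third factors of the at most 452 other terms. Then $\dim H\le1200$, so $J=\{j\ge3:g_j\in H\}$ has at most 1200 elements. Every $j\ge3$ outside $J$ is simple.

Let $\Pi$ be an $m\times m$ matrix with kernel $H$. Truncate the second mode of both decompositions and apply $\Pi$ to it. Separately, do the same in the third mode. This gives
$$\sum_{j\ge3,\ j\notin J}a_j\circ\Pi g_j\circ(\tilde c_j-c_j)=0,\qquad \sum_{j\ge3,\ j\notin J}a_j\circ\frac{\tilde b_j-b_j}{\tau_j}\circ\Pi g_j=0.$$
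By Lemma D.1(c), applied to each coordinate, neither $\tilde c_j-c_j$ nor $(\tilde b_j-b_j)/\tau_j$ depends on $j\notin J$. ∎

### D.4. There are exactly two decompositions

Put $b_j'=b_j+\tau_j\beta$ and $c_j'=c_j+\gamma$ for $j\ge3$, and set
$$\beta_1=\beta+e,\qquad\gamma_1=\gamma,\qquad\beta_2=\beta,\qquad\gamma_2=\gamma-e.$$
Expanding gives
$$b'_j\circ c'_j-b_j\circ c_j=g_j\circ\gamma+\beta\circ g_j+x_j\,\beta_1\circ\gamma_1-y_j\,\beta_2\circ\gamma_2 .$$
By (3.2), the $|J|+2$ terms not identified in Lemma D.3 therefore sum to

$$\mathcal Y=\sum_{j\in J}a_j\circ b_j'\circ c_j'+\sum_{i=1}^2\Big[a_i\circ(\beta_i\circ g_i+g_i\circ\gamma_i)+(-1)^iu_i\circ\beta_i\circ\gamma_i\Big]. \tag{D.9}$$

The $|J|+4$ first-mode vectors here are independent. Consider the two lists
$$\big((b_j')_{j\in J},\ \beta_1,\beta_2,g_1,g_2\big),\qquad\big((c_j')_{j\in J},\ \gamma_1,\gamma_2,g_1,g_2\big).$$
Each has $|J|+4$ members. Each spans at least $|J|+3$ dimensions, since its span contains $e$, $g_1$, $g_2$, and all $g_j$ with $j\in J$.

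Suppose the first list has no zero member. Contract the second mode of $\mathcal Y$ with a functional that is nonzero on every member. The row space of the resulting matrix is the span of the second list. Its rank thus exceeds $|J|+2$, which is impossible. By symmetry, each list has exactly one zero member, and its other members are independent.

Consequently, (D.9) is a direct sum of cubical blocks. A summand with $j\in J$ has size 1 or 0. The $i$th bracket has size 2, 1, or 0, according as none, one, or both of $\beta_i,\gamma_i$ vanish. The total size $n$ is at least $|J|+2$, and all three unfoldings of $\mathcal Y$ have rank $n$.

Since $\mathcal Y$ is a sum of $|J|+2$ terms, we get $n=|J|+2$. Viewed as an $n\times n\times n$ array, $\mathcal Y$ thus has a decomposition with three invertible loading matrices. Hence $Y''(Y')^{-1}$ is diagonalizable for any combinations $Y',Y''$ of its slices with $Y'$ invertible.

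A block of size 2 would violate this. Contract the first mode with a functional equal to 1 on the vectors $a$ in (D.9) and to 0 on $u_1,u_2$. This gives an invertible $Y'$. For $Y''=\beta_i\gamma_i^T$, the matrix $Y''(Y')^{-1}$ is then nonzero and nilpotent.

So each bracket contains a vanishing $\beta_i$ or $\gamma_i$. Only two cases remain.

1. If $\beta_2=\gamma_1=0$, then $\beta=\gamma=0$. The matched terms and the terms of (D.9) are those of $[A,B,C]$.
2. If $\beta_1=\gamma_2=0$, then $\beta=-e$ and $\gamma=e$, so $b'_j\circ c'_j=c_j\circ b_j$. The matched terms and the terms of (D.9) are those of $[A,C,B]$.

In both cases the decomposition of $\mathcal Y$ is unique by (1.2). Hence $[\bar A,\bar B,\bar C]$ is one of the two known decompositions.

Their sums over a set $S$ of labels agree only if $\sum_{j\in S}a_jg_j^T=0$. By Sylvester's inequality, this requires $\min(|S|,I)+\min(|S|,m)\le|S|$, which fails for $0<|S|<R$. So the two decompositions are distinct, and no partial sum is unique.

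### D.5. Larger values of $R$

Let $\mathcal X_0=[A_0,B_0,C_0]$ have $R_0$ terms, with $A_0$ unique. Let $a\ne0$ be collinear with no column of $A_0$. Add a new unit vector $f$ to each of the last two modes, and put $\mathcal X=\mathcal X_0+a\circ f\circ f$.

In any $(R_0+1)$-term decomposition of $\mathcal X$, some $\bar b_l$ and some $\bar c_{l'}$ have nonzero $f$-coordinate. Suppose that we can choose $l\ne l'$. Project the two modes onto the old spaces along $\bar b_l$ and $\bar c_{l'}$. This writes $\mathcal X_0+a\circ b\circ c$, for some $b,c$, as a sum of $R_0-1$ terms. Then $\mathcal X_0$ has an $R_0$-term decomposition in which $a$ is a first factor, a contradiction.

So exactly one term involves $f$. Comparing the $f$-slices in the two modes shows that it equals $a\circ f\circ f$. The decompositions of $\mathcal X$ are therefore those of $\mathcal X_0$ with this term appended. Adding the remaining columns of a generic $A$ one at a time completes the proof. ∎
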